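# A Short Convergence Proof for a Safeguarded Madsen–Zertchaninov Method

Claude

*Autonomous unpublished manuscript*

**Abstract** Madsen and Zertchaninov state that their stochastic branch-and-bound method converges to the set of global minimizers if there are finitely many stationary points and the local search is locally stable. Under these assumptions we give a short proof which follows one nested sequence of boxes. For the method as printed it shows that every loop is finite and that, for a small acceptance tolerance, the reported points eventually lie near global minimizers. The remaining assertion, that every global minimizer is approximated, is false for the printed method, even for a convex quadratic. We prove it after adding one safeguard, and a second if some minimizer is not stationary. Examples show that neither can be left out.

## 1 Introduction

Let $D\subset\mathbb R^n$ be a product of $n$ nondegenerate compact intervals and let $f$ be continuously differentiable on $D$. The global optimization problem asks for

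$$f^*=\min\{f(x)\mid x\in D\},\qquad X^*=\{x\in D\mid f(x)=f^*\}. \tag{1}$$

Madsen and Zertchaninov [6] approach it by imitating interval branch-and-bound with sampled gradients and local searches. Their main result, [6, Theorem 1], assumes that the set $S=\{x\in D\mid f'(x)=0\}$ is finite and that the search is locally stable. For a small acceptance tolerance it asserts that eventually (i) each reported point is close to $X^*$, and (ii) each point of $X^*$ is close to a reported point.

The proof in [6], the only one we know of, uses a volume estimate for the inner loop and a separate shrinking argument for the outer loop. It then analyses all small boxes simultaneously and sorts the computed points by means of nested tolerances. In this paper one observation replaces these steps: a sequence of successive boxes shrinks to a point, and the searches in its late boxes are governed by whether that point is stationary.

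The theorem cannot be proved exactly as printed. The argument in [6] takes for granted that a small box containing a global minimizer delivers a point. However, the monotonicity test may reject every such box before a search is started, and a minimizer on the boundary need not be stationary. We therefore prove termination and (i) for the printed method, and (ii) with safeguards which supply the missing property. No assumption on $f$ or on the search is added.

Arguing along nested sequences is standard in branch-and-bound theory, see the book of Horst and Tuy [3] and, for the choice of cuts in interval methods, [2]. Obtaining convergence from samples in shrinking boxes is familiar from DIRECT [4] and its relatives, e.g. [7]. These ideas are borrowed here. A different method based on gradient signs is shown in [1] to fail on a convex quadratic, in that case because of cross terms.

Section 2 describes the method and the safeguards, Section 3 contains the proof, and Section 4 gives the counterexamples.

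## 2 The Branch-and-Bound Scheme

A *box* is a product of compact intervals, not all of which are single points. Its *width* $w(B)$ is the sum of its side lengths, and is at least its diameter. Distances are Euclidean, and a minimum over the empty set is $+\infty$.

### 2.1 The Printed Version

Figure 1 summarizes Figures 3 and 4 of [6], without the time limit.

```
C := {D},  G := ∅
repeat                                        (outer loop)
    while C contains a box do                 (inner loop)
        remove a box B from C, sample it and test it
        either subdivide:  cut B and add both parts to C
        or reduce:         add B to G and add result to C
    end
    SolSet := { points p in C | f(p) ≤ fbound + μ }
    cut every box of G, add the parts to C, and empty G
end
```

Figure 1: The method of Madsen and Zertchaninov

A point added to $C$ stays there, and we call it *stored*. The details are as follows.

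- *Sampling.* The function is evaluated at a finite nonempty set of points of $B$. The variable $fbound$ is the least value of $f$ seen so far in $D$.

- *Monotonicity test.* Suppose no stationary point is known in $B$, and some partial derivative is positive at all sample points or negative at all of them. Then $B$ is reduced, and *result* consists of some, all or none of its boundary facets.

- *Newton test.* Otherwise a local search is started from each sample point.
  Case 1: Every search leaves $B$. Then $B$ is reduced and *result* consists of its boundary facets.
  Case 2: All searches converge to the same $x\in B$. Then $B$ is reduced and *result* is $x$.
  If both cases hold, either may be applied. If neither holds, $B$ is subdivided, unless an estimated lower bound causes a reduction with empty *result*.

- *Boundary facets.* These are obtained by replacing a nondegenerate side of $B$ with an end point that it shares with the corresponding side of $D$. This spells out the notation $B\cap\partial D$ of [6], where that operation is taken to lower the dimension. A facet which is a single point is a vertex of $D$, and is stored.

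- *Cuts.* A cut is perpendicular to a coordinate axis and gives two closed boxes of the same dimension as $B$. There are three kinds:
  (a) A longest side is halved.
  (b) Two known stationary points of $B$ are strictly separated.
  (c) Given a known stationary point $s\in B$, let $r$ be the largest distance from $s$ to a facet of $B$. The cut is placed between $s$ and that facet, at distance $\theta r$ from $s$, where $\theta\in(0,1)$ is fixed.

The searches are treated as exact: the points they report are their limits and belong to $S$. The order of the boxes, the number and position of the sample points, the lower bound estimate and the choice among the cuts play no role in the proof. In particular, the results hold for every outcome of the random sampling.

### 2.2 A Safeguarded Version

The safeguards act when a box $B$ is reduced.

**(R1)** Case 2 is checked whichever test caused the reduction. If all searches from the sample points converge to the same $x\in B$, then $x$ is stored.

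**(R2)** If $B$ meets $\partial D$, then some point of $B\cap\partial D$ is stored.

It suffices to apply them to boxes of width below an arbitrary fixed $\tau>0$. The method then agrees with the printed one until such a box is treated.

## 3 The New Proof

We use the stability notion of [6].

**Definition 1** *A search method, with iterates $x_0,x_1,\dots$, is locally stable in $D$ if the following hold.*

*(L1) There is $\rho>0$ such that a search started at distance less than $\rho$ from a point $s\in S$ stays within that distance and converges to $s$.*

*(L2) For each $\eta>0$ there is $\delta>0$ such that a search with $d(x_0,S)>\eta$ has an iterate with $\|x_j-x_0\|>\delta$.*

**Theorem 1** *Let $S$ be finite and let the search method be locally stable in $D$. Then every outer loop is finite, with or without the safeguards. Moreover, for each $\epsilon>0$ there is $\mu_0>0$ such that, in any run with $0<\mu<\mu_0$, the following hold from some outer loop on.*

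*(i) With or without the safeguards, $SolSet\subseteq\{x\mid d(x,X^*)\le\epsilon\}$.*

*(ii) If (R1) is used, and also (R2) in case $X^*\not\subseteq S$, then each $x^*\in X^*$ is within distance $\epsilon$ of a point of $SolSet$.*

**Proof:** The *children* of a box are the two parts into which it is cut and those of its facets which enter $C$ as boxes. A *chain* is an infinite sequence $B_0\supset B_1\supset\cdots$ in which each box is a child of the preceding one.

*Step 1. Every chain shrinks to a point.* A longest side of $B$ has length at least $w(B)/n$, so $r\ge w(B)/(2n)$ in a cut (c). That cut is at distance at least $\min(\theta,1-\theta)\,r$ from both facets parallel to it. Hence each part $B'$ satisfies

$$w(B')\le\Big(1-\frac{\min(\theta,1-\theta)}{2n}\Big)\,w(B), \tag{2}$$

and the same bound holds for a cut (a). Every other step of a chain lowers the nonnegative integer $\dim B+|S\cap B|$, which never increases. Thus (2) holds at all but finitely many steps. So $w(B_i)\to0$, and the compact sets $B_i$ have exactly one common point $z$.

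*Step 2. All but finitely many boxes of a chain are reduced.* If $z\in S$, then by (L1) every search started in $B_i$ converges to $z\in B_i$ once $w(B_i)<\rho$. This is Case 2. If $z\notin S$, choose $0<\eta<d(z,S)$ and take $\delta$ from (L2). For large $i$ we have $d(B_i,S)>\eta$ and $w(B_i)<\delta$, so every search started in $B_i$ leaves it. This is Case 1. Either way $B_i$ is reduced, by the monotonicity test or by the Newton test.

*Step 3. Every outer loop is finite.* Suppose an inner loop starts with finitely many boxes and never ends. König's lemma [5] says that an infinite rooted tree in which each node has finitely many children contains an infinite path. So this loop produces a chain. Within an inner loop the children of a reduced box are facets. By Step 2 the dimension would then drop infinitely often, which is impossible. Hence the loop ends, and the next one again starts with finitely many boxes.

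*Step 4. Convergence.* By Step 3 every box entering $C$ is eventually sampled and cut, either in the inner loop or on leaving $G$. Given $x^*\in X^*$, start from $D$ and always choose a part containing $x^*$. This gives a chain with $z=x^*$. Its sample points tend to $x^*$, so

$$fbound\downarrow f^*. \tag{3}$$

By compactness,

$$\mu_0=\min\{f(x)-f^*\mid x\in D,\ d(x,X^*)\ge\epsilon\}>0 .$$

If $\mu<\mu_0$, then eventually $fbound+\mu<f^*+\mu_0$, which gives (i).

Under the conditions of (ii), each sufficiently late box $B_i$ of this chain causes a point of $B_i$ to be stored. Indeed, if $x^*\in S$, then (R1) stores $x^*$ itself, by Step 2. If $x^*\notin S$, then $x^*\in\partial D$ and (R2) applies. So $x^*$ is a limit of stored points.

Since $\mu>0$, the open $\epsilon$-balls around the stored points $p$ with $f(p)\le f^*+\mu$ therefore cover the compact set $X^*$. Finitely many of them suffice. Once their centres have been stored, they belong to every subsequent $SolSet$, because $fbound\ge f^*$. This gives (ii). ∎

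The proof in [6] treats the global minimizers as stationary, and chooses $\mu$ independently of $\epsilon$. In that setting the argument above does so too, and gives exact convergence. Let $V$ be the set of vertices of $D$.

**Corollary 1** *Under the assumptions of Theorem 1, suppose that $X^*\subseteq S$ and that (R1) is the only safeguard used. If*

$$0\le\mu<\gamma:=\min\{f(p)-f^*\mid p\in(S\cup V)\setminus X^*\}, \tag{4}$$

*then $SolSet=X^*$ from some outer loop on.*

**Proof:** All stored points lie in $S\cup V$. By Step 4 each of the finitely many points of $X^*$ is eventually stored. By (3), eventually $f^*\le fbound+\mu<f^*+\gamma$. ∎

Formula (9) of [6] takes half of the corresponding gap for $S$ alone. The vertices appear in (4) because boundary reductions can store them.

Two implementation variants leave Theorem 1 unaffected. First, Case 1 may refer to $B$ enlarged by 10%, as suggested in [6], since the enlarged boxes in Step 2 also have widths tending to zero. Second, a cut (b) may be allowed to pass through a stationary point. Only finitely many hyperplanes perpendicular to an axis meet $S$, and a chain cannot use one twice, so Step 1 still applies.

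## 4 Test functions

In both examples the search is Newton's method for $f'(x)=0$. The sample points are the regular points of [6]: the centre of the box, and the points displaced from it along each axis by plus or minus one third of the side length.

### 4.1 A function which needs (R1)

Dimension: $n=2$
Interval: $D=[-2,2]\times[-1,1]$
Formula:

$$f(x)=x_1^2+(x_2-\tfrac34)^2$$

Global minimum: $0$
Set of minimizers: $X^*=S=\{(0,\tfrac34)\}$

Newton's method reaches the minimizer in one step, so it is locally stable, with any $\rho$ and with $\delta=\eta$. As long as no search has been started, no stationary point is known. The method of [6] then applies the monotonicity test to each box and uses only cuts (a). There are three types of box.

- The sample points of $D$ have $x_2\le\frac23$, so $\partial f/\partial x_2<0$ at all of them.
- On a box contained in an edge of $D$, the partial derivative normal to that edge is a nonzero constant.
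- Every other box is two-dimensional and lies on one side of the line $x_1=0$, along which $D$ is cut. Its sample points are interior, so $\partial f/\partial x_1=2x_1$ has the same strict sign at all of them.

By induction, without (R1) every box is reduced by the monotonicity test and no search is ever started. All stored points lie on $\partial D$, whether or not (R2) is used. Hence the conclusion of (ii) fails for every $\epsilon<\frac14$, every $\mu$ and every outer loop. This disproves [6, Theorem 1(ii)] as printed.

Random sampling does not restore the guarantee. If $m$ independent uniform sample points are added in each box, the same failure occurs with probability at least $(7/8)^m$. This is the probability that those drawn for $D$ all have $x_2<\frac34$.

### 4.2 A function which needs (R2)

Dimension: $n=2$
Interval: $D=[-2,2]\times[-1,1]$
Formula:

$$f(x)=x_1^2+(x_2-2)^2$$

Global minimum: $1$
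Set of minimizers: $X^*=\{(0,1)\}$

Here $S=\emptyset$. Newton's method jumps to $(0,2)$, which is at distance $1$ from $D$, so it is locally stable with $\delta=\frac12$. We use the same search in boundary boxes, since [6] specifies no other. Case 2 never occurs. Without (R2), only vertices of $D$ are stored, even if (R1) is used. Hence the conclusion of (ii) fails for every $\epsilon<2$.
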